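# One-round Vote Elicitation without Uniform Convergence: A Short Proof of the Lu–Boutilier Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Boutilier showed that sampled preference profiles can be used to decide how many top candidates each voter should report, so that minimax regret is small with high probability. Their proof combines Hoeffding's inequality with uniform convergence over all ballot lengths. We give a proof that uses neither. It bounds the probability of failure by a sum of binomial terms, then bounds that sum using one derivative and the binomial theorem. No earlier result on voting or concentration is invoked. The conclusion is also stronger: for the same procedure and guarantee, $\frac{1}{2\xi^2}\ln\frac1\eta$ samples suffice in place of $\frac{1}{2\xi^2}\ln\frac{2(m-2)}{\eta}$, where $m$ is the number of alternatives.

**Keywords:** social choice, top-$k$ elicitation, minimax regret, sample complexity.

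## 1 Introduction

A group can often reach a good decision without asking its members to rank every option. When voters can be consulted only once, however, the length of the ballot must be fixed before any vote is seen. A long ballot wastes effort, while a short one may leave the quality of the winner in doubt.

Lu and Boutilier [6] choose the length by testing each possibility on sampled profiles. Their main theorem is a probably approximately correct (PAC) guarantee for this choice, valid for any scoring function and any preference distribution. Oren et al. [9] and Filmus and Oren [2] bound the length required by particular rules under particular models. We know of no later proof of the sampling guarantee itself, although it can also be deduced from classical results in statistics (see Section 2.3). These deductions and the original proof all leave the quantitative work to a concentration inequality.

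Here we prove the guarantee directly. The procedure can err by choosing a ballot that is too long or one that is too short. The first error requires one binomial count to be at most a certain cutoff, and the second requires another count to exceed *the same cutoff*. We compare both counts with the binomial distribution whose mean is that cutoff. The two errors then occupy complementary parts of a single distribution, whose total mass is 1. This removes the need for a tail bound, and it removes the factor $2(m-2)$ from the sample bound.

## 2 Background

We recall the notation of [6], then review the earlier arguments closest to ours.

### 2.1 Voting Rules

There are $n$ voters and a set $A$ of $m\ge2$ alternatives. A *profile* $\mathbf v$ lists one ranking of $A$ for each voter. A *scoring function* assigns a real number $s(a,\mathbf v)$ to each alternative $a$, and the voting rule selects an alternative of greatest score. Under the *Borda rule*, for instance, an alternative earns $m-r$ points from each voter who ranks it in position $r$. Our theorem places no restriction on $s$.

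### 2.2 Vote Elicitation

For a *threshold* $k\in\{1,\dots,m-1\}$, let $\mathbf p[k]$ be the partial profile recording each voter's first $k$ choices in $\mathbf v$, in order. (Theorem 1 and its proof are unchanged if $k=0$ is also allowed.) Let $C(\mathbf p)$ be the set of full profiles consistent with a partial profile $\mathbf p$. The *minimax regret* of $\mathbf p$ is defined as in [5]:

$$
MMR(\mathbf p)=\min_{a\in A}\ \max_{\mathbf w\in C(\mathbf p)}\ \max_{a'\in A}\ \bigl(s(a',\mathbf w)-s(a,\mathbf w)\bigr).
$$

Longer ballots shrink the set of completions, and ballots of length $m-1$ leave only one. Hence

$$
MMR(\mathbf p[k])\text{ is nonincreasing in }k,\qquad MMR(\mathbf p[m-1])=0. \tag{1}
$$

### 2.3 Tail Bounds and Sample Quantiles

The results in this subsection are recalled for credit and comparison. Our proof assumes none of them.

Lu and Boutilier [6] apply Hoeffding's inequality [4] in both directions at each of $m-2$ thresholds and take a union bound. In view of (1), their procedure computes a sample quantile of the shortest adequate ballot length, so two classical alternatives are available. One is the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [7], a much deeper result for which Reeve [10] gives a martingale proof. The other is the textbook argument for sample quantiles (see Serfling [11, Section 2.3.2]), which applies Hoeffding's inequality at just two points. Either one replaces $2(m-2)$ by $2$. Our reduction to two thresholds is taken from the latter argument.

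Comparing a binomial distribution term by term with one whose mean is the cutoff is the classical change of measure. Mulzer [8, Section 3.4] presents it as an encoding argument. Chen [1, Theorem 4] states a version that retains the probability of the tail under the new measure, as we do. Henzi and Dümbgen [3, Section 4] compare beta and Gaussian densities using essentially the derivative that appears below. Our contribution is to combine these ideas so that one computation handles both errors.

## 3 A Direct Analysis of One-round Protocols

Fix a distribution $P$ over profiles, a regret tolerance $\varepsilon>0$ and a confidence parameter $\delta>0$. Define

$$
q_k=P\bigl[MMR(\mathbf p[k])\le\varepsilon\bigr],\qquad k^*=\min\{k: q_k\ge1-\delta\}.
$$

The procedure of [6] estimates the ideal threshold $k^*$ as follows.

- (a) Choose a sampling accuracy $\xi>0$ and a sample size $t\ge1$.
- (b) Draw $t$ independent profiles from $P$. Let $\hat q_k$ be the fraction of them with $MMR(\mathbf p[k])\le\varepsilon$.
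- (c) Return $\hat k=\min\{k:\hat q_k>1-\delta-\xi\}$.

By (1), $\hat q_k$ is nondecreasing in $k$. Also $q_{m-1}=\hat q_{m-1}=1$, so both $k^*$ and $\hat k$ exist.

**Theorem 1.** *Let $\varepsilon,\delta,\xi>0$. For every scoring function and every distribution $P$, with probability at least $1-e^{-2\xi^2t}$ over the sample, both of the following hold:*

$$
\text{(a) }\ \hat k\le k^*;\qquad\qquad\text{(b) }\ q_{\hat k}>1-\delta-2\xi.
$$

*In particular, for any $\eta>0$, they hold with probability at least $1-\eta$ whenever*

$$
t\ge\frac1{2\xi^2}\ln\frac1\eta. \tag{2}
$$

*Proof.* Put $c=1-\delta-\xi$. If $c<0$, then $\hat k$ is the least threshold and both claims are trivial, so assume $0\le c<1$. For $i=0,\dots,t$ let $b_i(x)=\binom ti x^i(1-x)^{t-i}$. Then $\Pr[\hat q_k=i/t]=b_i(q_k)$ for each fixed $k$.

Let $j$ be the largest threshold with $q_j\le c-\xi$. If (a) fails, then $\hat q_{k^*}\le c$. If (b) fails, then $\hat k\le j$, so $\hat q_j\ge\hat q_{\hat k}>c$. Therefore

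$$
\Pr[\text{(a) or (b) fails}]\ \le\ \sum_{i\le ct}b_i(q_{k^*})+\sum_{i>ct}b_i(q_j). \tag{3}
$$

(If there is no such $j$, then (b) cannot fail and the second sum is omitted.) For $0<x<1$,

$$
\frac{d}{dx}\ln\Bigl(b_i(x)\,e^{2t(x-c)^2}\Bigr)
=\frac{i-tx}{x(1-x)}+4t(x-c)
=\frac{(i-ct)+t(c-x)(1-2x)^2}{x(1-x)}. \tag{4}
$$

This is nonpositive when $i\le ct$ and $x\ge c$, and nonnegative when $i>ct$ and $x\le c$. In both cases it follows that $b_i(x)e^{2t(x-c)^2}\le b_i(c)$, with the endpoints $0$ and $1$ covered by continuity. Since $q_{k^*}\ge c+\xi$ and $q_j\le c-\xi$, the right side of (3) is at most

$$
e^{-2\xi^2t}\sum_{i=0}^t b_i(c)=e^{-2\xi^2t}.\qquad\blacksquare
$$

Three comments relate this result to its predecessor. First, it contains Theorem 1 of [6] at full strength. That theorem has the same procedure and the same conclusions (a) and (b), under the hypothesis $t\ge\frac1{2\xi^2}\ln\frac{2(m-2)}\eta$. This hypothesis is defined for $m\ge3$, where it implies (2).

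Second, Hoeffding's inequality for coin flips is itself a special case of the theorem. Take Borda scoring with $n=2$, $m=3$ and $\varepsilon=\frac12$, and let the two voters share a first choice with probability $p\in(0,1)$. When they do, $MMR(\mathbf p[1])=0$. When they do not, each of their first choices is the unique winner in some completion, so $MMR(\mathbf p[1])\ge1$. Thus $q_1=p$. With $\delta=1-p$ we have $k^*=1$, and part (a) states that

$$
\Pr\bigl[\mathrm{Bin}(t,p)\le(p-\xi)t\bigr]\le e^{-2\xi^2t}.
$$

The theorem of [6] gives the same bound with a factor of $2$. A proof that cites this inequality therefore cites the analytic core of the statement, and a fair comparison of proofs should count the work behind the citation.

Third, here that work is the single identity (4). The usual proof of Hoeffding's inequality applies Markov's inequality to a moment generating function, bounds that function, and optimizes a parameter. The usual change of measure passes through relative entropy and then needs Pinsker's inequality. None of these steps occurs above. Nor do we need the event, central to [6], that all the estimates $\hat q_k$ are accurate at once. The textbook quantile argument reaches (3) and then appeals to Hoeffding's inequality twice, obtaining $2e^{-2\xi^2t}$. Identity (4) replaces both appeals and saves the factor of $2$.

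## 4 Numerical Consequences

Lu and Boutilier [6, Section 5] illustrate their bound with $m=10$ and $\eta=0.05$. For $\xi=0.01$ they require $28{,}842$ profiles. Condition (2) gives the same guarantee with $\lceil5000\ln20\rceil=14{,}979$ profiles, for any number of alternatives.

With $t=100$ profiles and a target of $1-\delta=0.9$, they take $\xi=0.17$ and certify $q_{\hat k}>0.56$. Condition (2) allows the procedure to be run with $\xi=0.123$, which certifies $q_{\hat k}>0.654$ for the threshold it then returns.

## 5 Concluding Remarks

The PAC guarantee for one-round top-$k$ elicitation follows from the monotonicity of minimax regret, one derivative and the binomial theorem. Voting enters only through (1). The same proof and sample size therefore apply to any finite sequence of questionnaires in which each reveals at least as much as the one before and the last reveals the whole profile. Nested batches of pairwise comparisons are one example. For families of protocols that are not nested, the reduction to two thresholds is unavailable and our argument does not apply.
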